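\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Acy}{\mathsf{Acy}}
\newcommand{\Fin}{\mathsf{Fin}}
\newcommand{\All}{\mathsf{All}}
\newcommand{\K}{\mathcal K}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\md}{\mathrm{mid}}
\newcommand{\net}[1]{\langle #1\rangle}
\begin{document}
\title{Monotonicity and the decidability of containment in
algebras of binary relations with downward operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every expression built from union, intersection, composition, and set
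difference defines an operation on binary relations.  We consider the
language generated by union, composition, and an arbitrary finite set
$F$ of such operations.  We show that over finite acyclic graphs,
containment for this language is decidable if and only if all
operations in $F$ are monotone on those graphs.  The corresponding
dichotomy holds over all finite graphs if intersection and transitive
closure are added.  It holds over finite graphs, and over arbitrary
graphs, if intersection and the universal relation are added.  In each
of these settings, no nonmonotone operation derived from difference is
weak enough to keep containment decidable.
\end{abstract}

\section{Introduction}

Tarski's algebra of binary relations \cite{tarski} is the common core
of navigational query languages for graphs \cite{fragments}.
Containment of its positive expressions is decidable, even with
transitive closure and the universal relation \cite{nak_pos}.  With
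union, composition, and complement the problem is undecidable
\cite{agn}, already for one relation name \cite{nak_one}.  Tan, Van den
Bussche, and Zhang \cite{tvz} studied the milder negation that is
customary in databases.  Their \emph{Downward Algebra} (DA) has union,
intersection, composition, and set difference, and they proved that its
finite satisfiability problem is undecidable.

Much lies between the positive expressions and DA.  A language designer
who gives up general difference may still want some particular use of
it.  For instance, $a-aa$ selects the $a$-edges that cannot be bypassed
in two steps, and $aa-(a-b)a$ selects the pairs in $aa$ for which every
connecting two-step $a$-walk starts with a pair that is also in $b$.
Any DA expression can be adopted as an operator in its own right, to be
applied to arbitrary subexpressions.  This gives infinitely many
languages in which difference is not definable.  To locate the boundary
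of decidability inside DA, one has to say which of them are decidable.

We show that the boundary is monotonicity.  Let $F$ be a finite set of
operations defined in DA, and consider expressions built from union,
composition, and $F$, in one of the following settings:
\begin{enumerate}
\item over finite acyclic graphs;
\item with intersection and transitive closure, over finite graphs;
\item with intersection and the universal relation, over finite graphs
or over arbitrary graphs.
\end{enumerate}
Our main result, Theorem~\ref{main}, says that containment is decidable
if and only if every operation in $F$ is monotone on the graphs
considered.  This happens exactly when each of them is, on those
graphs, empty or definable without difference.  In the third setting we
also classify the satisfiability problem.  Over finite acyclic graphs
we go beyond DA: adding any nonmonotone \emph{downward} operation, in
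the semantic sense of Section~\ref{secmain}, to regular path queries
makes containment undecidable, whereas adding monotone ones that are
definable in monadic second-order logic (MSO) does not.  The special
case of set difference also answers the two questions left open in
\cite{tvz}; see Corollary~\ref{open}.

The undecidability results above, like those for associative modal
logics \cite{knss,knudstorp}, concern operators whose meaning is known.
We know only that an operation loses an answer on one particular pair of
graphs, and the reduction has to be sound whatever the operation does
elsewhere.  Positive conditions cannot force a graph to consist of exact
copies of those two.  We give two ways around this.  The first simulates
an acyclic graph exactly along any walk of a suitable form.  The second
uses the unknown operation to test its own inputs.

Two other papers are close to ours.  Hirsch, Jackson, and \v{S}emrl
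\cite{hjs} consider signatures of derived operations, including an
infinite descending chain, for the different problem of representability
of finite algebras.  Bogaerts, ten Cate, McLean, and Van den Bussche
\cite{preservation}, building on \cite{rossman,bovachen}, prove that the
homomorphism-safe expressions of Tarski's algebra are equivalent to
positive ones, also in the finite.  The equivalence of monotonicity and
positivity for DA is a close relative of their theorem.  We need a
sharper form of it, which tells us where monotonicity fails, and we
prove that form directly.

One case is not settled.  An operation may be monotone on finite acyclic
graphs without being monotone on finite or on arbitrary graphs.  For
such operations our undecidability proofs use the extra operators of
settings 2 and~3, and we do not know whether these can be avoided.

Section~\ref{secdef} gives the definitions.  Section~\ref{secrew} treats
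operations that are nonmonotone on finite acyclic graphs.
Section~\ref{seccut} puts arbitrary failures of monotonicity into a
normal form, which Section~\ref{sectile} uses.  Section~\ref{secmain}
derives the dichotomies, and Section~\ref{secconcl} lists what remains
open.

\section{Containment for fragments of DA} \label{secdef}

A \emph{structure} $I$ over a finite vocabulary $\Gamma$ has a nonempty
set $U$ of nodes and a relation $a^I\subseteq U\times U$ for each
$a\in\Gamma$.  The pairs in $a^I$ are the \emph{$a$-edges}.  We write
$I\subseteq J$ if $a^I\subseteq a^J$ for all $a$.  A \emph{walk} follows
edges in the forward direction and spells a word over $\Gamma$.  A
structure is \emph{acyclic} if it has no nonempty closed walk.  The
classes of finite acyclic structures, finite structures, and all
structures are denoted by $\Acy$, $\Fin$, and $\All$.  The letter $\K$
always stands for one of these three.

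The DA expressions are generated from relation names by union ($\cup$),
intersection ($\cap$), difference ($-$), and composition
(juxtaposition).  The relation defined by $e$ in $I$ is written $e(I)$.
We identify a nonempty word with the composition of its letters, and we
omit empty words from compositions and empty unions from unions.  A DA
expression is \emph{positive} if it has no difference; we count the
constant $\emptyset$ as positive too.  Outside DA we use the transitive
closure $e^+$ and the constant $\top$, with $\top(I)=U\times U$.

A \emph{DA operation} is a DA expression $f$ over names $a_1,\dots,a_n$.
It is applied by substitution, written $f(e_1,\dots,e_n)$.  It is
\emph{monotone on $\K$} if $f(I)\subseteq f(J)$ for all $I\subseteq J$ in
$\K$.  For a set $F$ of operations we define three languages:
\begin{itemize}
\item $L(F)$ is generated from relation names by union, composition, and
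the operations in $F$;
\item $L^+(F)$ has in addition intersection and transitive closure;
\item $L^\top(F)$ extends $L(F)$ with intersection and $\top$.
\end{itemize}
The \emph{containment problem} for a language over a class asks, given a
vocabulary and expressions $e_1$ and $e_2$, whether
$e_1(I)\subseteq e_2(I)$ for all $I$ in the class.  The set $F$ is fixed.
Since union is present, containment is decidable exactly when
equivalence is.

\begin{example}
Let $f_j=a^j(a-b)a^j$, so that $f_0$ is difference and $f_{j+1}=af_ja$.
The operation $f_j$ is nonmonotone: take an $a$-path of length $2j+1$
and add a $b$-edge parallel to its middle edge.  On structures without
longer walks, every application of $f_{j+1}$ inside an expression of
$L(\{\cap,f_{j+1}\})$ is empty, so all these expressions are monotone
there.  Hence the languages $L(\{\cap,f_j\})$ form a strictly descending
chain.  In particular, we cannot prove our theorem by defining
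difference from a given nonmonotone operation.
\qed
\end{example}

\begin{example} \label{cyclic}
Consider the following variant of the infinity axiom of \cite{tvz}:
$$ f = ac-\bigl((a-ab)c\ \cup\ a(bc-c)\bigr). $$
If $(x,y)\in f(I)$, then the nodes $z$ with $(x,z)\in a^I$ and
$(z,y)\in c^I$ form a nonempty set in which every node has a
$b$-predecessor.  So $f$ is empty, and thus monotone, on $\Acy$.  It is
not monotone on $\Fin$.  Indeed, it contains $(x,x)$ if $x$ is the only
node and has all three loops, and it loses this pair when we add an
$ac$-walk from $x$ to $x$ through a new node.
\qed
\end{example}

We will use two elementary properties of DA throughout.  Let $\|e\|$ be
the number of occurrences of relation names in $e$.  Let $I[x,y]_k$
consist of the edges of $I$ that lie on a walk of length at most $k$
from $x$ to $y$; we allow $k=\infty$.

\begin{lemma} \label{local}
Let $e$ be a DA expression.  Every pair in $e(I)$ is joined by a nonempty
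walk of length at most $\|e\|$.  If $k\geq\|e\|$ and
$I[x,y]_k\subseteq J\subseteq I$, then $(x,y)\in e(I)$ if and only if
$(x,y)\in e(J)$.
\end{lemma}
\begin{proof}
By induction on $e$.  Only the second statement for $e=e_1e_2$ needs an
argument.  If $z$ is a midpoint for this composition, in $I$ or in $J$,
then $I$ has walks of lengths at most $\|e_1\|$ from $x$ to $z$ and at
most $\|e_2\|$ from $z$ to $y$.  Hence $I[x,z]_{\|e_1\|}$ and
$I[z,y]_{\|e_2\|}$ are contained in $I[x,y]_k$, and the induction
hypothesis applies to both factors.
\end{proof}

\begin{lemma} \label{pull}
Let $\prec$ be a transitive relation on a set $V$, and let $\pi$ map $V$
to the nodes of $I$.  Suppose that whenever $z\prec z'$, every node of
$I$ equals $\pi(w)$ for some $w$ with $z\prec w\prec z'$.  Define $J$ on
$V$ by $a^J=\{(z,z')\mid z\prec z',\ (\pi z,\pi z')\in a^I\}$.  Then, for
every DA expression $e$,
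$$ e(J)=\{(z,z')\mid z\prec z',\ (\pi z,\pi z')\in e(I)\}. $$
\end{lemma}
\begin{proof}
By induction on $e$.  For composition, transitivity gives the inclusion
from left to right, and the assumption on $\pi$ gives the other one.
\end{proof}

\section{Reduction from string rewriting} \label{secrew}

We first isolate an undecidable problem in which difference is applied
only to words.  A \emph{path system} over a vocabulary $\Delta$ consists
of nonempty words $w_+$ and $w_-$ and finitely many quadruples
$(g,u,v,h)$ of words, with $u$ and $v$ nonempty.
\begin{itemize}
\item A \emph{weak solution} is a structure $H$ with a pair that belongs
to $w_+(H)$, but not to $w_-(H)$, and not to $(g(u-v)h)(H)$ for any of
the quadruples.
\item A \emph{strong solution} is a finite acyclic structure $H$ with
$w_+(H)\neq\emptyset$, $w_-(H)=\emptyset$, and $u(H)\subseteq v(H)$ for
all quadruples.
\end{itemize}
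Two disjoint sets are \emph{recursively inseparable} if no decidable set
contains the first and avoids the second.

\begin{lemma} \label{paths}
The path systems with a strong solution and those without a weak
solution are recursively inseparable.
\end{lemma}
\begin{proof}
The deterministic Turing machines that accept the empty input and those
that halt and reject it are recursively inseparable.  The standard
encoding \cite{post} turns a machine into an alphabet $\Sigma$, a nonempty
word $w$, and finitely many rewrite rules $u\to v$ with nonempty sides,
such that the set $D$ of words derivable from $w$ consists of the
successive configurations.  Let $\rho\in\Sigma$ be the rejecting state.
If the machine accepts, then $D$ is finite and $\rho$ occurs in no word
of $D$.  If it rejects, then $\rho$ occurs in some word of $D$.

As in \cite{tvz}, two new names $\alpha$ and $\omega$ will link the
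relevant nodes to the two ends of a pair.  Put $w_+=\alpha w\omega$ and
$w_-=\alpha\rho\omega$.  Take a quadruple $(\alpha,u,v,\omega)$ for each
rule $u\to v$.  For each factorization $v'v''$ of $w$, or of the
right-hand side of a rule, into two nonempty words, take also
$$ (\varepsilon,\ \alpha v',\ \alpha,\ v''\omega) \quad\text{and}\quad
(\alpha v',\ v''\omega,\ \omega,\ \varepsilon). $$

Suppose there is a weak solution, with pair $(x,y)$.  Call a walk
\emph{guarded} if all its nodes except possibly the last have an
$\alpha$-edge from $x$, and all except possibly the first have an
$\omega$-edge to $y$.  By the displayed quadruples, a walk spelling $w$
or a right-hand side is guarded as soon as its first node has the
$\alpha$-edge and its last node the $\omega$-edge.  So some guarded walk
spells $w$.  If a segment of a guarded walk spells $u$, and $u\to v$ is a
rule, then $(\alpha,u,v,\omega)$ provides a walk with the same ends that
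spells $v$.  Substituting it for the segment gives a guarded walk again.
Thus every word of $D$ is spelled by a guarded walk.  As
$(x,y)\notin\alpha\rho\omega$, the machine does not reject.

Suppose now that the machine accepts.  We use a variant of Conway's
automaton of factors \cite{conway}.  Write $z^{-1}S=\{z'\mid zz'\in S\}$.
Take as nodes the finitely many nonempty sets $z^{-1}D$ with
$z\in\Sigma^*$, with a $c$-edge from $S$ to $S'$ if
$S'\subseteq c^{-1}S$.  For a nonempty word $z$, there is then a walk
from $S$ to $S'$ spelling $z$ if and only if $S'\subseteq z^{-1}S$.
Since $D$ is closed under rewriting, $u^{-1}S\subseteq v^{-1}S$ for every
rule, so the inclusion of $u$ in $v$ holds.  Some walk spells $w$, and
there are no $\rho$-edges.  The length of the longest word in $S$
decreases along every edge, so there are no cycles.  Adding one node with
$\alpha$-edges to all these nodes, and one with $\omega$-edges from all of
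them, yields a strong solution.
\end{proof}

The next lemma lets us simulate a fixed acyclic structure exactly,
without any assumption that edges form functions.  Suppose some nodes
have been given \emph{levels} $1,\dots,N$.  For $1\leq i<N$, let $R_i$ be
any relation from level $i$ to level $i+1$, and put
$R_{ij}=R_i\cdots R_{j-1}$ for $i<j$.  If $G$ is a structure on
$\{1,\dots,N\}$ whose edges all go from smaller to larger numbers, let
$G^R$ interpret each name $a$ as $\bigcup_{(i,j)\in a^G}R_{ij}$.

\begin{lemma} \label{layers}
For every DA expression $e$ we have
$e(G^R)=\bigcup_{(i,j)\in e(G)}R_{ij}$.
\end{lemma}
\begin{proof}
The relations $R_{ij}$ are pairwise disjoint, and $R_{ij}R_{j'l}$ is
$R_{il}$ if $j=j'$ and empty otherwise.  So the map
$E\mapsto\bigcup_{(i,j)\in E}R_{ij}$ commutes with all four operators.
\end{proof}

\begin{proposition} \label{acyclic}
If the DA operation $f$ is not monotone on $\Acy$, then containment for
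$L(\{f\})$ is undecidable over every class of structures that includes
$\Acy$.
\end{proposition}
\begin{proof}
Adding edges one at a time, we find $A\subseteq B$ in $\Acy$ that differ
in a single edge, and a pair in $f(A)-f(B)$.  By Lemma~\ref{local} we may
discard everything that is not on a walk in $B$ joining this pair.  We
can then number the nodes $1,\dots,N$ so that all edges increase and the
pair is $(1,N)$.  Let the extra edge of $B$ be a $b$-edge from $m$ to
$m'$.

Given a path system over $\Delta$, let $\Gamma$ consist of $\Delta$ and
new names $o$ and $p_i$, for $1\leq i\leq N$ with $i\neq m$.  For an
expression $r$ and $1\leq i<j\leq N$, let $\pi_{ij}(r)$ be
$p_i\cdots p_{j-1}$, with $r$ in the place of $p_m$ if $i\leq m<j$.  Put
$\hat c=p_N\pi_{1N}(c)$ for $c\in\Delta$, and extend the hat to words
letter by letter.  For nonempty $u$, there is a unique word $\bar u$ with
$\hat u=p_N\pi_{1N}(\bar u)$.  For nonempty words $u$ and $v$ define
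\begin{align*}
\sigma_{uv}(a) &= o\cup\bigcup_{(i,j)\in a^A}\pi_{ij}(\bar u\cup\bar v)
\qquad\text{for } a\neq b,\\
\sigma_{uv}(b) &= o\cup\bigcup_{(i,j)\in b^A}\pi_{ij}(\bar u\cup\bar v)
\ \cup\ \pi_{mm'}(\bar v),\\
d_{uv} &= p_N\,f(\sigma_{uv}(a_1),\dots,\sigma_{uv}(a_n)).
\end{align*}
The name $o$ only serves to keep the unions from having no terms.

Call a structure $I$ over $\Gamma$ \emph{levelled} if $o^I$ is empty and
the nodes have levels $1,\dots,N$ such that $p_i$-edges go from level $i$
to level $i+1$ modulo $N$, and $\Delta$-edges from level $m$ to level
$m+1$.  We claim that in a levelled structure:
\begin{enumerate}
\item $\hat u(I)-\hat v(I)\subseteq d_{uv}(I)$;
\item if $\bar u(I)\subseteq\bar v(I)$, then no pair in $d_{uv}(I)$ ends
at level $N$.
\end{enumerate}
Put $R_m=(\bar u\cup\bar v)(I)$, and $R_i=p_i^I$ for the other $i<N$.  The
structure to which $f$ is applied in $d_{uv}$ is $A^R$ with the extra
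$b$-edges $\pi_{mm'}(\bar v)(I)$.

For the first claim, let $(z,y)\in\hat u(I)-\hat v(I)$, and choose $x$
with $(z,x)\in p_N^I$ and $(x,y)\in\pi_{1N}(\bar u)(I)\subseteq R_{1N}$.
By Lemma~\ref{layers}, $(x,y)\in f(A^R)$.  If a walk from $x$ to $y$ used
an extra edge, its earlier edges would lie within levels up to $m$, and
its later edges within levels from $m'$ on.  This would give
$(x,y)\in\pi_{1N}(\bar v)(I)$ and thus $(z,y)\in\hat v(I)$.  So by
Lemma~\ref{local} the extra edges are irrelevant to $(x,y)$, and
$(z,y)\in d_{uv}(I)$.  Under the assumption of the second claim, $f$ is
applied exactly to $B^R$.  Since $(1,N)\notin f(B)$, that claim follows
from Lemma~\ref{layers}.

Now put
$$ e_1=\hat w_+, \qquad
e_2=\hat w_-\ \cup\bigcup_{(g,u,v,h)}\hat g\,d_{uv}\,\hat h. $$
Let $k=\|e_1\|+\|e_2\|$, reading both as DA expressions.  Let $e_3$ be the
union of all nonempty words over $\Gamma$ of length at most $2k$ that are
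not of the form $\hat z$.  Our instance asks whether $e_1$ is contained
in $e_2\cup e_3$.  By Lemma~\ref{paths}, it suffices to turn a strong
solution into a counterexample in $\Acy$, and an arbitrary counterexample
into a weak solution.

Let $H$ be a strong solution.  Define $I$ on the nodes $(z,i)$, where $z$
is a node of $H$ and $1\leq i\leq N$.  For $i\neq m$ it has $p_i$-edges
from $(z,i)$ to $(z,i+1)$, modulo $N$.  For each $c$-edge $(z,z')$ of $H$
it has a $c$-edge from $(z,m)$ to $(z',m+1)$.  Thus each node of $H$ is
stretched into a path, and $I$ is finite, acyclic, and levelled.  For
$(x,y)\in w_+(H)$, the pair $((x,N),(y,N))$ is in $e_1(I)$.  It is not in
$e_3(I)$, since every walk between nodes of level $N$ spells a word
$\hat z$.  Finally, $\hat w_-(I)$ is empty and
$\bar u(I)\subseteq\bar v(I)$ for all quadruples, so by the second claim
the pair is not in $e_2(I)$.

Conversely, let $(x,y)\in e_1(I)-(e_2\cup e_3)(I)$ for any $I$, and put
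$J=I[x,y]_k$.  Then $(x,y)\in e_1(J)-e_2(J)$.  We check that $J$ is
levelled.  Every walk of length at most $2k$ from $x$ to $y$ spells a
word $\hat z$, so its length is a multiple of $N$.  A node on an edge of
$J$ has a walk of length at most $k$ to $y$.  Hence all walks of length at
most $k$ from $x$ to this node have the same length modulo $N$, which we
take as its level.  Every edge of $J$ lies on a walk of length at most $k$
from $x$ to $y$, and therefore respects the levels.  Define $H$ by
$c^H=\hat c(J)$ for $c\in\Delta$.  By the first claim, $H$ with the pair
$(x,y)$ is a weak solution.
\end{proof}

When $f$ is difference itself, $e_1-(e_2\cup e_3)$ has no intersection and
only two levels of difference.  So the proof answers both questions of
\cite{tvz}.

\begin{corollary} \label{open}
Finite satisfiability and unrestricted satisfiability are undecidable for
intersection-free DA expressions with at most two levels of difference.
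\end{corollary}

\section{Reduction to cuts} \label{seccut}

Proposition~\ref{acyclic} does not apply to the operation of
Example~\ref{cyclic}.  To deal with such operations, we show that every
nonmonotone operation loses an answer under an extension of a very
special kind.

A \emph{network} is a structure with two distinct designated nodes, a
source $s$ without incoming edges and a sink $t$ without outgoing edges.
Its other nodes are \emph{inner}.  An expression \emph{holds} in a network
if it contains $(s,t)$.  We write $M\to N$ if some homomorphism from $M$
to $N$ preserves source and sink.  For nodes $x$ and $y$ of a structure
$I$, the network $I\net{x,y}$ is obtained from Lemma~\ref{pull} as
follows: add new nodes $s$ and $t$ to those of $I$, let $\pi$ send them to
$x$ and $y$ and fix the others, and put $z\prec z'$ if $z\neq t$ and
$z'\neq s$.  Thus $e$ holds in $I\net{x,y}$ if and only if
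$(x,y)\in e(I)$.

A \emph{cut} of a network is a partition $(L,R)$ of its nodes, with
$s\in L$ and $t\in R$, such that no edge leads from $R$ to $L$ and the
edges from $L$ to $R$ form a union of finitely many blocks.  Here a
\emph{block} is a set $C\times D$ of edges with one label, where
$C\subseteq L$ and $D\subseteq R$.  The condition on blocks is met
whenever the crossing edges have finitely many tails or finitely many
heads.  A \emph{cut extension} adds one more block across a cut.

\begin{proposition} \label{cuts}
If the DA operation $f$ is preserved by cut extensions of networks in
$\K$, then $f$ is equivalent on $\K$ to a positive expression.
\end{proposition}

The proof uses parallel and series composition.  The network
$M\parallel N$ is obtained from disjoint copies of $M$ and $N$ by
identifying their sources and identifying their sinks.  In $M\cdot N$ the
sink of $M$ is identified with the source of $N$.  A network is
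\emph{series-parallel} if it is built from single edges by these two
constructions.

We also use types; compare the bisimulations of \cite{bisim}.  The
\emph{depth} of an expression is its nesting depth of compositions.  Over
a fixed vocabulary there are, up to equivalence, finitely many DA
expressions of depth at most $q$.  The \emph{$q$-type} $\tp_q(x,y)$ is the
set of those that contain $(x,y)$.  It is nonempty exactly when there is
a nonempty walk of length at most $2^q$ from $x$ to $y$.  Each nonempty
$q$-type is defined by one expression of depth at most $q$: the
intersection of its members minus the union of the other expressions.
Let $\md_q(x,y)$ be the set of all pairs $(\tp_q(x,z),\tp_q(z,y))$ with
both components nonempty.  Then $\tp_{q+1}$ determines $\tp_0$ and
$\md_q$, and is determined by them.  For a network these notions refer to
$(s,t)$.

\begin{lemma} \label{congr}
The $q$-types of $M\parallel N$ and $M\cdot N$ depend only on the
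$q$-types of $M$ and $N$.
\end{lemma}
\begin{proof}
The edges from source to sink in $M\parallel N$ are those of $M$ and of
$N$, and by Lemma~\ref{local} we have
$\md_q(M\parallel N)=\md_q(M)\cup\md_q(N)$ for all $q$.

For $M\cdot N$ we use induction.  Its $0$-type is empty.  For the step
from $q$ to $q+1$, consider the contributions to $\md_q(M\cdot N)$.  The
identified node $c$ contributes $(\tp_q(M),\tp_q(N))$, if both are
nonempty.  For an inner node $z$ of $M$, the type of $(s,z)$ is as in $M$.
The type of $(z,t)$ is that of $M\net{z,c}\cdot N$, because this network
and $(M\cdot N)\net{z,t}$ become isomorphic when restricted to their walks
from source to sink.  By induction this $q$-type is determined by
$\tp_q(z,c)$ and $\tp_q(N)$, and it is empty if $\tp_q(z,c)$ is.  So the
contributions of the inner nodes of $M$ are determined by $\md_q(M)$ and
$\tp_q(N)$.  The inner nodes of $N$ are treated symmetrically.
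\end{proof}

\begin{proof}[Proof of Proposition~\ref{cuts}]
Let $M$ be a network in $\K$.  Every network constructed below maps
homomorphically into $M$ and is finite if $M$ is, so it is again in $\K$.

\emph{Claim A. If $f$ holds in a finite acyclic network $T$ and $T\to M$,
then $f$ holds in $M$.}

List the nodes of $T$ in a topological order $t_0,\dots,t_m$, with the
source first and the sink last.  Take disjoint copies $U_1,\dots,U_m$ of
the node set of $M$, and consider the sequence of sets
$$ \{t_0\},\ U_1,\ \{t_1\},\ \dots,\ U_m,\ \{t_m\}. $$
Put $z\prec z'$ if $z$ is in an earlier set than $z'$, or if both are in
the same $U_i$.  Let $\pi$ be the given homomorphism on $T$ and the natural
map on each $U_i$.  Lemma~\ref{pull} gives a network $M_0\supseteq T$ in
which $f$ holds if and only if it holds in $M$.

Let $M_j$ be $M_0$ without $U_1,\dots,U_j$, and without those edges
leaving $t_0,\dots,t_{j-1}$ that are not in $T$.  Then $M_m=T$.  To pass
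from $M_{j+1}$ to $M_j$, first add $U_{j+1}$ with all edges whose tails
lie in it.  These nodes are not reachable from the source, so $f$ is
unaffected.  Then add the missing edges leaving $t_j$, one label at a
time.  These are cut extensions with $L=\{t_0,\dots,t_j\}$.  So $f$ holds
in $M_0$, which proves the claim.

\emph{Claim B. If $f$ holds in $M$, then it holds in a series-parallel
network $T\to M$ whose size is bounded in terms of $f$ alone.}

Let $f$ have depth at most $q+1$.  For a network $N$, let $E(N)$ be its
restriction to source and sink.  Choose inner nodes $z_1,\dots,z_r$ of
$N$, one for each element of $\md_q(N)$.  Define $P^0(N)=N$, and let
$P^{j+1}(N)$ be the parallel composition of $E(N)$ and the networks
$$ P^j(N\net{s,z_i})\cdot P^j(N\net{z_i,t}) \qquad (1\leq i\leq r). $$
By induction, $P^j(N)\to N$.  The networks $N$ and $P^1(N)$ have the same
$0$-type, and $\md_q(N)\subseteq\md_q(P^1(N))$.  Hence
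$N\parallel P^1(N)$ and $P^1(N)$ have the same $(q+1)$-type.

Suppose $f$ holds in a network assembled by parallel and series
composition from finitely many \emph{components}, one of which is $N$.  We
show that $f$ still holds when $N$ is replaced by $P^1(N)$.  Let $v$ be
the sink of $N$.  Attach $P^1(N)$ in parallel to $N$, but leave out the
edges from its inner nodes to $v$.  No new node can reach the sink, so $f$
still holds.  Call the sources and sinks of the components
\emph{junctions}, and order them linearly so that each component goes
forward.  Let $L$ consist of the junctions before $v$ and the inner nodes
of all components, $P^1(N)$ included, whose source is before $v$.  No edge
enters $L$ from outside, and every edge leaving $L$ ends in a junction.
So $L$ determines a cut.  The omitted edges form one block $C\times\{v\}$
for each label, and adding them preserves $f$.  We have now replaced $N$
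by $N\parallel P^1(N)$, and Lemma~\ref{congr} allows us to replace that by
$P^1(N)$.

Repeating this finitely often, we find that $f$ holds in $P^k(M)$, where
$k=\|f\|$.  Call the networks $P^0(\cdot)$ at the bottom of the recursion
\emph{leaves}.  By induction on $j$, a walk from source to sink in
$P^j(M)$ that uses an edge of a leaf has length greater than $j$.  By
Lemma~\ref{local} we may therefore delete the edges of all leaves of
$P^k(M)$, and then everything that is not on a walk from source to sink.
Some such walk remains, since $f$ still holds.  What is left is a
series-parallel network $T\to M$.  Its size is bounded because $k$ and $r$
are.  This proves the claim.

Reading $\parallel$ as intersection turns a series-parallel network $T$
into a positive expression, which holds in $M$ exactly when $T\to M$
(compare \cite{andrekabredikhin}).  Take the union of these expressions
over the finitely many $T$ within the size bound in which $f$ holds.  By
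the two claims, this union agrees with $f$ on all networks in $\K$.
Passing to $I\net{x,y}$ shows that it agrees with $f$ on all of $\K$.
\end{proof}

\section{Reduction from tiling} \label{sectile}

In this section $\K$ is $\Fin$ or $\All$, and $f$ is a DA operation that is
not monotone on $\K$.  By Proposition~\ref{cuts}, some cut extension in
$\K$ makes $f$ fail.  Let the cut have blocks $C_i\times D_i$ with labels
$b_i$, for $1\leq i\leq m$, and let the added block be $C_0\times D_0$,
with label $b_0$.

A \emph{left piece} is any structure in $\K$ over $a_1,\dots,a_n$ with a
root node and sets of nodes $C_0,\dots,C_m$.  A \emph{right piece} has a
root and sets $D_0,\dots,D_m$ instead.  For a left piece $X$ and a right
piece $Y$, let $X\otimes Y$ be their disjoint union with the $b_i$-edges
$C_i\times D_i$ for $1\leq i\leq m$.  Let $X\boxtimes Y$ have the
$b_0$-edges $C_0\times D_0$ as well.  The pair $(X,Y)$ \emph{passes} if the
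pair of roots is in $f(X\otimes Y)$.  It is \emph{critical} if it passes
and the pair of roots is not in $f(X\boxtimes Y)$.  The two sides of our
cut form a critical pair.

We would like to enforce many left and right pieces, all pairs of which
pass.  We cannot prescribe what the pieces look like, so we use an
extremal argument, in the manner of fooling sets in communication
complexity.  A \emph{ladder} of height $h$ is a sequence of passing pairs
$(X_1,Y_1),\dots,(X_h,Y_h)$ in which the last pair is critical and
$(X_i,Y_j)$ does not pass whenever $i>j$.

\begin{lemma}
There is a ladder of greatest height.
\end{lemma}
\begin{proof}
A critical pair is a ladder of height one.  For an upper bound we use the
Feferman--Vaught argument \cite{fv}.  Express $f$ in first-order logic,
say with quantifier rank $q$.  If $X$ and $X'$, with their roots and sets,
satisfy the same sentences of rank $q$, then so do $X\otimes Y$ and
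$X'\otimes Y$: in the Ehrenfeucht--Fra\"\i ss\'e game, follow a winning
strategy on the left and copy moves on the right.  The left pieces of a
ladder are therefore pairwise inequivalent for rank $q$, and there are
only finitely many equivalence classes.
\end{proof}

Fix a ladder of greatest height $h$.  A \emph{tile system} is a finite
nonempty set $\Theta$ with two relations, horizontal and vertical
compatibility.  A \emph{tiling} is a map $\mathbf N^2\to\Theta$ in which
the tile at $(i,j)$ is horizontally compatible with the one at $(i+1,j)$
and vertically compatible with the one at $(i,j+1)$.  It is
\emph{periodic} if, for some $p$, it depends only on $i$ and $j$ modulo
$p$.  By a theorem of Gurevich and Koryakov \cite{gk,bgg}, the systems
with a periodic tiling and those without any tiling are recursively
inseparable.

Given a tile system, we use the following relation names:
\begin{itemize}
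\item two copies $a^L$ and $a^R$ of each $a\in\{a_1,\dots,a_n\}$;
\item \emph{left marks} $c_0,\dots,c_m,\xi_1,\dots,\xi_h$ and \emph{right
marks} $d_0,\dots,d_m,\eta_1,\dots,\eta_h$;
\item the tiles $\tau\in\Theta$, and two further names $\nu$ and $\nu'$.
\end{itemize}
A node \emph{carries} a left mark if it has an outgoing edge with that
label, and a right mark if it has an incoming one.  Thus $c_i\top d_i$
relates all nodes carrying $c_i$ to all nodes carrying $d_i$.  Let $\ell$,
$r$, $c$, and $d$ be the unions of the $a^L$, the $a^R$, the left marks,
and the right marks, respectively.  With $k=\|f\|$, abbreviate
$\bigcup_{0\leq i<k}\ell^ie$ by $\lambda e$ and
$\bigcup_{0\leq i<k}er^i$ by $e\mu$.  Put
$$ \sigma(a)=a^L\cup a^R\cup
\bigcup_{1\leq i\leq m,\ b_i=a}c_i\top d_i $$
and $f_0=f(\sigma(a_1),\dots,\sigma(a_n))$.  For an expression $e$, let
$f[e]$ be like $f_0$, but with $e\cap c_0\top d_0$ added to the union
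$\sigma(b_0)$.  Define
\begin{align*}
g &= f_0\cap\xi_h\top\eta_h, \\
\chi &= \Bigl(\bigcup_{\tau\in\Theta}\tau\Bigr)
\cap\nu g\top\cap\top g\nu', \\
W &= \bigcap_{1\leq i\leq h}\top(f_0\cap\xi_i\top\eta_i)\top,
\end{align*}
and let $Z=\varphi_1\cup\dots\cup\varphi_6$, where
\begin{align*}
\varphi_1 &= ((\ell\cup c)\top\cap r\top)\cup(\top\ell\cap\top(r\cup d))
\cup\ell r\cup(r\cup d)(\ell\cup c), \\
\varphi_2 &= \textstyle\bigcup_{i>j}(f_0\cap\xi_i\top\eta_j), \\
\varphi_3 &= g\cap f[\top], \\
\varphi_4 &= g\cap f[\chi], \\
\varphi_5 &= \textstyle\bigcup_{(\tau,\tau')}
\bigl(g\cap\lambda\tau\mu\cap(\lambda\nu)(\lambda\tau'\mu)\bigr), \\
\varphi_6 &= \textstyle\bigcup_{(\tau,\tau')}
\bigl(g\cap\lambda\tau\mu\cap(\lambda\tau'\mu)(\nu'\mu)\bigr).
\end{align*}
The unions in $\varphi_5$ and $\varphi_6$ range over the horizontally and
the vertically incompatible pairs, respectively.  Both $W$ and $Z$ are in
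$L^\top(\{f\})$.  Call a structure \emph{good} if $W$ is nonempty and $Z$
is empty in it.

\begin{lemma} \label{good}
If there is a periodic tiling, then some structure in $\K$ is good and
remains good when isolated nodes are added.  If some structure in $\K$ is
good, then there is a tiling.
\end{lemma}
\begin{proof}
Call a node \emph{left} if it is on an $\ell$-edge or carries a left mark,
and define \emph{right} nodes likewise.  Then $\varphi_1$ is empty exactly
when no node is both.

Suppose there is a tiling with period $p$.  Take the disjoint union of the
pieces $X_i$ and $Y_i$ for $i<h$, of copies $X^i$ of $X_h$ with roots
$x_i$, and of copies $Y^j$ of $Y_h$ with roots $y_j$, where the indices of
the copies run modulo $p$.  Use the names $a^L$ in left pieces and $a^R$
in right pieces.  Using loops, mark the sets $C_i$ and $D_i$ by $c_i$ and
$d_i$, and the roots of all copies of $X_i$ and $Y_i$ by $\xi_i$ and
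$\eta_i$.  Join every node of $X^i$ to every node of $Y^j$ by an edge
labelled with the tile at $(i,j)$.  Add $\nu$-edges from all nodes of
$X^i$ to $x_{i+1}$, and $\nu'$-edges from $y_{j+1}$ to all nodes of $Y^j$.

Clearly $\varphi_1$ is empty.  In the structure defined by $\sigma$, a walk
from one piece to another stays within these two pieces, and this is still
so when edges of $c_0\top d_0$ are added.  By Lemma~\ref{local}, $f_0$
relates a left root to a right root exactly when their pieces pass.  So
$W$ is nonempty, $\varphi_2$ is empty, and $g$ consists of all pairs
$(x_i,y_j)$.  It follows that $\chi$ includes each $X^i\times Y^j$.  Since
$(X_h,Y_h)$ is critical, $\varphi_3$ and $\varphi_4$ are empty.  The pair
$(x_i,y_j)$ is in $\lambda\tau\mu$ only if $\tau$ is the tile at $(i,j)$.
Moreover, $\lambda\nu$ leads from $x_i$ only to $x_{i+1}$, and $\nu'\mu$
leads to $y_j$ only from $y_{j+1}$.  So $\varphi_5$ and $\varphi_6$ are
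empty.  Isolated nodes affect none of this.

Conversely, let $I\in\K$ be good.  For a left node $x$, let $X(x)$ be the
piece with root $x$ formed by \emph{all} left nodes, the edges $a^L$, and
the sets marked by the $c_i$.  Define $Y(y)$ for a right node $y$
similarly.  Up to isolated nodes, $\sigma$ defines $X(x)\otimes Y(y)$.  So
$(x,y)\in f_0(I)$ exactly when $(X(x),Y(y))$ passes.  Since $\varphi_3$ is
empty, this pair of pieces is critical whenever $(x,y)\in g(I)$.

We claim that $g(I)$ is a Cartesian product.  Otherwise it contains pairs
$(x,y)$ and $(x',y')$ but not $(x',y)$.  As $x'$ carries $\xi_h$ and $y$
carries $\eta_h$, we have $(x',y)\notin f_0(I)$.  Since $W$ is nonempty,
we can choose $(u_i,v_i)$ in $f_0\cap\xi_i\top\eta_i$ for each $i<h$.
Since $\varphi_2$ is empty, the pieces rooted at
$$ (u_1,v_1),\ \dots,\ (u_{h-1},v_{h-1}),\ (x,y),\ (x',y') $$
form a ladder of height $h+1$, which is impossible.  So
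$g(I)=P\times Q$, and $P$ and $Q$ are nonempty because $W$ is.

Let $(x,y)\in P\times Q$.  This pair is in $f_0$ but, as $\varphi_4$ is
empty, not in $f[\chi]$.  By Lemma~\ref{local}, some added edge
$(u,v)\in\chi(I)$ lies on a walk of length at most $k$ from $x$ to $y$ in
the structure to which $f$ is applied in $f[\chi]$.  That structure has no
edges from right to left, so the walk reaches $u$ by $\ell$-edges and
continues from $v$ by $r$-edges.  The three conjuncts of $\chi$ now give a
tile $\tau$ and nodes $x'\in P$ and $y'\in Q$ with
$$ (x,y)\in\lambda\tau\mu, \qquad (x,x')\in\lambda\nu, \qquad
(y',y)\in\nu'\mu. $$
We can thus choose sequences $x_0,x_1,\dots$ in $P$ and $y_0,y_1,\dots$ in
$Q$ with $(x_i,x_{i+1})\in\lambda\nu$ and $(y_{j+1},y_j)\in\nu'\mu$.  Place
at $(i,j)$ any tile $\tau$ with $(x_i,y_j)\in\lambda\tau\mu$.  As
$\varphi_5$ and $\varphi_6$ are empty, this is a tiling.
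\end{proof}

The good structures are precisely the counterexamples to the containment
of $W$ in $\top Z\top$.  We obtain:

\begin{proposition} \label{top}
Let $\K$ be $\Fin$ or $\All$.  If the DA operation $f$ is not monotone on
$\K$, then containment for $L^\top(\{f\})$ over $\K$ is undecidable.
\end{proposition}

Over finite structures we can trade $\top$ for transitive closure.  The
idea is that an operation not covered by Proposition~\ref{acyclic} can
force a cycle, and inside a strongly connected component reachability is
the universal relation.

\begin{proposition} \label{plus}
If the DA operation $f$ is not monotone on $\Fin$, then containment for
$L^+(\{f\})$ over $\Fin$ is undecidable.
\end{proposition}
\begin{proof}
By Proposition~\ref{acyclic} we may assume that $f$ is monotone on $\Acy$.
By Proposition~\ref{cuts}, it is then equivalent on $\Acy$ to a positive
expression $f'$.  The two cannot be equivalent on $\Fin$.  So we can name
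them $e_+$ and $e_-$, in such an order that $e_+(D)\not\subseteq e_-(D)$
for some finite $D$.  (If $f'$ is $\emptyset$, then it is $e_-$, and it is
omitted below.)

Construct $W$ and $Z$ for $\K=\Fin$.  Let $\Gamma$ consist of their
vocabulary, the names $a_1,\dots,a_n$, and one more name $u$.  Put
$\gamma=(\bigcup\Gamma)^+$, and write $e^\gamma$ for $e$ with $\top$
replaced by $\gamma$.  Let $e'_+$ and $e'_-$ result from $e_+$ and $e_-$ by
substituting $a_i\cap W^\gamma$ for each $a_i$.  We ask whether $e'_+$ is
contained in $e'_-\cup\gamma Z^\gamma\gamma$.

If there is a periodic tiling, take the disjoint union of $D$ and the good
structure of Lemma~\ref{good}, and let $u$ relate all pairs of nodes.
Then $\gamma$ and $W^\gamma$ are universal and $Z^\gamma$ is empty, so
containment fails.

Conversely, suppose containment fails at $(x,y)$ in a finite $I$.  Let $J$
interpret each $a_i$ as $(a_i\cap W^\gamma)(I)$.  Since $e_+$ and $e_-$
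differ at $(x,y)$ in $J$, Lemma~\ref{local} shows that $J[x,y]_\infty$ has
a cycle.  Let $S$ be the strongly connected component of $I$ containing
this cycle, and let $I_S$ be the substructure induced on $S$.  Then
$S\times S\subseteq\gamma(I)$, and every walk between nodes of $S$ stays in
$S$.  By induction, $e^\gamma(I)\cap(S\times S)=e(I_S)$ for every
expression $e$ of DA with $\top$.  The edges of the cycle show that
$W(I_S)$ is nonempty.  If $Z(I_S)$ were nonempty, $(x,y)$ would be in
$\gamma Z^\gamma\gamma$.  So $I_S$ is good, and there is a tiling.
\end{proof}

\section{The dichotomy} \label{secmain}

We can now combine the three preceding sections.

\begin{theorem} \label{main}
Let $F$ be a finite set of DA operations, and let $(\mathcal L,\K)$ be one
of
$$ (L(F),\Acy),\quad (L^+(F),\Fin),\quad (L^\top(F),\Fin),\quad
(L^\top(F),\All). $$
The following are equivalent:
\begin{enumerate}
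\item containment for $\mathcal L$ over $\K$ is decidable;
\item every operation in $F$ is monotone on $\K$;
\item every operation in $F$ is equivalent on $\K$ to a positive
expression.
\end{enumerate}
\end{theorem}
\begin{proof}
Propositions \ref{acyclic}, \ref{top}, and~\ref{plus} show that (1) implies
(2), and Proposition~\ref{cuts} shows that (2) implies (3).

Assume (3).  The values of the arguments of an operation again form a
structure in $\K$; for $\Acy$ this follows from Lemma~\ref{local}.  So we
may replace each operation by its positive equivalent.  For
difference-free expressions with $\emptyset$, $\top$, and transitive
closure, containment over $\All$ is decidable \cite{nak_pos}.  It
coincides with containment over $\K$.  Indeed, let
$(x,y)\in e_1(I)-e_2(I)$.  Follow a derivation of $(x,y)\in e_1(I)$, using
fresh nodes for $x$, for $y$, and for each midpoint.  This gives a finite
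acyclic network in which $e_1$ holds, with a homomorphism to $I$ that sends
source and sink to $x$ and $y$.  As homomorphisms preserve $e_2$, it does
not hold in this network.
\end{proof}

\begin{remark}
In \cite[Section~4]{tvz}, arbitrary relation names are simulated by
positive expressions over a single name.  That construction replaces each
edge by an acyclic gadget.  Hence one relation name suffices for
undecidability in the second case of the theorem, and also in the first
case if $F$ contains intersection.
\qed
\end{remark}

For satisfiability the boundary is different.  Given
$\beta\in\{0,1\}^n$, put $f^\circ(\beta)=1$ if $f$ is nonempty on the
one-node structure that has an $a_i$-loop exactly when $\beta_i=1$, and
$f^\circ(\beta)=0$ otherwise.  The same table gives the value of $f$ in
any structure where each argument is $\emptyset$ or $\top$.  Call $f$
\emph{tame} on $\K$ if $f^\circ(\beta)=1$ whenever $f$ is nonempty on some
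structure in $\K$ in which all $a_i$ with $\beta_i=0$ are empty.

\begin{corollary}
Let $F$ be a finite set of DA operations and let $\K$ be $\Fin$ or $\All$.
Satisfiability for $L^\top(F)$ over $\K$ is decidable if and only if
$f^\circ(1,\dots,1)=1$ for all $f\in F$, or all $f\in F$ are tame on $\K$.
\end{corollary}
\begin{proof}
Under either condition, induction shows that every satisfiable expression
is nonempty on the one-node structure with all loops.  Suppose both
conditions fail.  Then some operation, applied to $\top,\dots,\top$,
defines $\emptyset$.  Also some $f\in F$ is not tame, as witnessed by
$\beta$ and a structure $D$.  This $f$ is not monotone on $\K$: in $D$, make
the $a_i$ with $\beta_i=1$ universal.  Construct $W$ and $Z$ for $f$.  Let
$e_i$ be $\emptyset$ if $\beta_i=0$ and $a_i\cup\top Z\top$ otherwise.  If
$Z$ is nonempty, then $f(e_1,\dots,e_n)$ is empty.  So the composition
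$Wf(e_1,\dots,e_n)$ is nonempty only in good structures.  If there is a
periodic tiling, it is nonempty in the disjoint union of $D$ and the
structure of Lemma~\ref{good}.
\end{proof}

Over finite acyclic structures, the operations need not be definable in
DA.  Call an operation on $\Acy$ \emph{downward} if, on each finite set of
structures from $\Acy$, it agrees with some DA expression.  The expression
may depend on the set.  Transitive closure is downward, and the downward
operations are closed under substitution, so they include everything
definable in DA with transitive closure.  Another example is the
shortest-walk operation
$$ \bigcup_{j\geq1}\Bigl(a^j-\bigcup_{1\leq i<j}(a\cup b)^i\Bigr), $$
which selects the pairs for which some shortest walk uses only $a$-edges.

\begin{theorem}
Let $F$ be a finite set of downward operations.  If some operation in $F$
is not monotone on $\Acy$, then containment for $L^+(F)$ over $\Acy$ is
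undecidable, even without intersection.  If all of them are monotone and
MSO-definable on $\Acy$, then it is decidable.
\end{theorem}
\begin{proof}
Each instance of Lemma~\ref{pull}, of Lemma~\ref{layers}, and of
Lemma~\ref{local} without its length bounds involves at most two
structures.  So these statements hold for downward operations on $\Acy$.

For the first part, repeat the proof of Proposition~\ref{acyclic} with
$k=\infty$.  The nonempty words not of the form $\hat z$ make up a regular
language, so $e_3$ can be written with union, composition, and transitive
closure.

For the second part, let $e_1$ and $e_2$ be in $L^+(F)$.  They define
monotone downward operations, and we can compute MSO formulas for them.
If containment fails, then $e_1$ holds and $e_2$ fails in some network
$M\in\Acy$.  Carry out the construction of Claim~B for $e_1$, taking for
$z_1,\dots,z_r$ all inner nodes.  Then $N\parallel P^1(N)$ and $P^1(N)$ have
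the same $q$-type for every $q$.  By Lemma~\ref{congr}, replacing the one
by the other affects no DA expression, and hence no downward operation.
So $e_1$ holds in $P^k(M)$, where $k$ is now the number of nodes of $M$.
Since $P^k(M)\to M$, it has no walk longer than $k$, so no walk from source
to sink uses a leaf.  We obtain a series-parallel network $T\to M$ in which
$e_1$ holds.  By the proof of Claim~A, $e_2$ fails in $T$.  Thus containment
fails if and only if it fails on a finite acyclic structure of treewidth at
most two.  Acyclicity is expressible in MSO, and MSO satisfiability over
finite structures of bounded treewidth is decidable \cite{ce}.
\end{proof}

\section{Conclusion} \label{secconcl}

In the settings of Theorem~\ref{main}, undecidability does not depend on
the strength of set difference.  A single answer lost by adding edges is
enough, and the positive expressions form the largest decidable fragment
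among those considered.

Two questions remain.  The first was raised in the Introduction: is
containment for $L(\{\cap,f\})$ over finite structures undecidable for every
DA operation $f$ that is monotone on $\Acy$ but not on $\Fin$?  The same can
be asked for $\All$.  The second concerns operations that look beyond the
walks joining a pair, such as the negated tests of dynamic logic.  These
can be nonmonotone and yet keep containment decidable, so a classification
that includes them will need a different criterion.

\begin{thebibliography}{BCMV24}

\bibitem[AB95]{andrekabredikhin}
H.~Andr\'eka and D.A. Bredikhin.
\newblock The equational theory of union-free algebras of relations.
\newblock {\em Algebra Universalis}, 33:516--532, 1995.

\bibitem[AGN97]{agn}
H.~Andr\'eka, S.~Givant, and I.~N\'emeti.
\newblock {\em Decision Problems for Equational Theories of Relation
Algebras}.
\newblock Memoirs of the AMS, volume 126, 1997.

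\bibitem[BC19]{bovachen}
S.~Bova and H.~Chen.
\newblock How many variables are needed to express an existential positive
query?
\newblock {\em Theory of Computing Systems}, 63, 2019.

\bibitem[BCMV24]{preservation}
B.~Bogaerts, B.~ten Cate, B.~McLean, and J.~Van~den Bussche.
\newblock Preservation theorems for Tarski's relation algebra.
\newblock {\em Logical Methods in Computer Science}, 20(3), 2024.
arXiv:2305.04656.

\bibitem[BGG97]{bgg}
E.~B\"orger, E.~Gr\"adel, and Y.~Gurevich.
\newblock {\em The Classical Decision Problem}.
\newblock Springer, 1997.

\bibitem[CE12]{ce}
B.~Courcelle and J.~Engelfriet.
\newblock {\em Graph Structure and Monadic Second-Order Logic}.
\newblock Cambridge University Press, 2012.

\bibitem[Con71]{conway}
J.H. Conway.
\newblock {\em Regular Algebra and Finite Machines}.
\newblock Chapman and Hall, 1971.

\bibitem[FGL12]{bisim}
G.H.L. Fletcher, M.~Gyssens, D.~Leinders, J.~Van~den Bussche, D.~Van~Gucht,
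and S.~Vansummeren.
\newblock Similarity and bisimilarity notions appropriate for characterizing
indistinguishability in fragments of the calculus of relations.
\newblock arXiv:1210.2688, 2012.

\bibitem[FGL14]{fragments}
G.H.L. Fletcher, M.~Gyssens, D.~Leinders, D.~Surinx, J.~Van~den Bussche,
D.~Van~Gucht, S.~Vansummeren, and Y.~Wu.
\newblock Relative expressive power of navigational querying on graphs.
\newblock arXiv:1401.8201, 2014.

\bibitem[FV59]{fv}
S.~Feferman and R.L. Vaught.
\newblock The first order properties of products of algebraic systems.
\newblock {\em Fundamenta Mathematicae}, 47:57--103, 1959.

\bibitem[GK72]{gk}
Y.~Gurevich and I.O. Koryakov.
\newblock Remarks on Berger's paper on the domino problem.
\newblock {\em Siberian Mathematical Journal}, 13:319--321, 1972.

\bibitem[HJ\v{S}24]{hjs}
R.~Hirsch, M.~Jackson, and J.~\v{S}emrl.
\newblock Minimal signatures with undecidability of representability by
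binary relations.
\newblock arXiv:2410.15906, 2024.

\bibitem[KNSS95]{knss}
\'A.~Kurucz, I.~N\'emeti, I.~Sain, and A.~Simon.
\newblock Decidable and undecidable logics with a binary modality.
\newblock {\em Journal of Logic, Language and Information}, 4:191--206, 1995.

\bibitem[Knu25]{knudstorp}
S.B. Knudstorp.
\newblock Diamonds and dominoes: Impossibility results for associative modal
logics.
\newblock arXiv:2506.16366, 2025.

\bibitem[Nak19]{nak_one}
Y.~Nakamura.
\newblock The undecidability of FO3 and the calculus of relations with just
one binary relation.
\newblock In {\em Logic and Its Applications (ICLA)}, 2019.  Corrected
version: arXiv:2610.35770.

\bibitem[Nak24]{nak_pos}
Y.~Nakamura.
\newblock Derivatives on graphs for the positive calculus of relations with
transitive closure.
\newblock arXiv:2408.08236, 2024.

\bibitem[Pos47]{post}
E.L. Post.
\newblock Recursive unsolvability of a problem of Thue.
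\newblock {\em Journal of Symbolic Logic}, 12:1--11, 1947.

\bibitem[Ros08]{rossman}
B.~Rossman.
\newblock Homomorphism preservation theorems.
\newblock {\em Journal of the ACM}, 55(3), 2008.

\bibitem[Tar41]{tarski}
A.~Tarski.
\newblock On the calculus of relations.
\newblock {\em Journal of Symbolic Logic}, 6:73--89, 1941.

\bibitem[TVZ14]{tvz}
T.~Tan, J.~Van~den Bussche, and X.~Zhang.
\newblock Undecidability of satisfiability in the algebra of finite binary
relations with union, composition, and difference.
\newblock arXiv:1406.0349, 2014.

\end{thebibliography}

\end{document}
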